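\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,enumerate,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\CH}{\mathbf{CH}}
\newcommand{\DE}{\mathbf{DE}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Invariant causal prediction without subset search or faithfulness:\\ confidence intervals and identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much computation, and which experiments, does it take to name the direct causes of a response with confidence? Invariant causal prediction obtains valid confidence sets by testing all subsets of the predictors. It identifies the causes in every linear Gaussian structural equation model, provided that all predictors are intervened on. We strengthen both statements. We construct confidence sets that are computable in polynomial time and have finite-sample coverage under the invariance assumption alone. When all predictors are intervened on, the sets shrink uniformly at the rates $n^{-1/2}$, $n^{-1/4}$ and $n^{-1/8}$ for do-interventions, noise interventions and simultaneous noise interventions. No valid method attains better exponents. We then give a necessary and sufficient graphical condition for a set of intervention targets to identify a cause at all parameter values. Checking it is coNP-complete. A simple special case needs a number of targets that depends only on the degree of the graph, and there the polynomial-time method still recovers all causes.
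\end{abstract}

\section{Introduction}

A causal mechanism keeps operating when other parts of a system are disturbed \citep{haav,pearl}. \citet{pbm} turned this principle into a statistical method, invariant causal prediction (ICP). It tests, for each of the $2^p$ sets of predictors, whether the regression of the response on that set is the same in all environments. Given valid tests, their Theorem~1 shows that ICP reports only causal predictors with probability $1-\alpha$ and covers the causal coefficients with probability $1-2\alpha$. The exact test they supply assumes Gaussian errors. Their Theorem~2 shows that, in the population, ICP finds all causes in a linear Gaussian structural equation model (SEM) if every predictor is intervened on.

Later work has addressed error control and computation. \citet{li} derive false discovery guarantees from the same $2^p$ tests. \citet{martinet} replace the enumeration by non-convex optimisation, and \citet{zhang} by mixed-integer programming; both control errors asymptotically. \citet{gu25} show that deciding whether a non-trivial invariant regression exists is NP-hard. The causal Dantzig \citep{roth} and the estimator of \citet{wang} are fast, but their guarantees presuppose additive interventions in a linear model for the whole system. The difficulty of quantifying the power of ICP is noted by \citet{buhl}.

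For interventions on only some of the predictors, \citet{mog} determine the population output of ICP under faithfulness. In particular, every intervened parent is then found. \citet{gu24} obtain related results under a non-degeneracy condition. Such assumptions exclude a null set of parameters, whose neighbourhoods can nevertheless be large \citep{uhler}. Theorem~2 of \citet{pbm} has no exceptional parameters, and we keep this feature. \citet{drton} study Gaussian models with one unfaithful independence by algebraic means, whereas invariance can involve many cancellations at once.

\subsection{Data from several environments}

Let $\E$ be a finite set of at least two environments. In environment $e$ we observe $2m$ i.i.d.\ copies $Z^e_1,\ldots,Z^e_{2m}$ of $Z^e=(Y^e,X^e_1,\ldots,X^e_p)^t$, independently across environments. Surplus observations may be discarded. Coordinates are indexed by $V=\{0,1,\ldots,p\}$, with $0$ standing for the response. To a vector $\gamma\in\R^p$ we attach $v=(1,-\gamma^t)^t$, so that $v^tZ^e$ is the residual. Norms are Euclidean for vectors and spectral for matrices.

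\subsection{New contribution}

Our first result is a polynomial-time procedure with the guarantees of ICP. They hold jointly at level $1-\alpha$, at every sample size and for arbitrary distributions (Theorem~\ref{th:cover}). The point is that this is compatible with power. In the setting of Theorem~2 of \citet{pbm}, and given eighth moments, the procedure recovers all causes from a sample of size polynomial in $p$, the conditioning of the model and the inverse of the smallest effect (Theorem~\ref{th:size}). The exponents of its convergence rates in that setting cannot be improved by any valid method, however slow (Proposition~\ref{pr:lower}).

Our second result replaces the requirement that every predictor be intervened on by a necessary and sufficient condition (Theorem~\ref{th:ident}). The proof rests on the observation that the normal equations of a regression define a flow on the causal graph. The same flow shows that the procedure succeeds for many designs with few interventions.

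Several ingredients are borrowed. Inverting moment tests goes back to \citet{ar}, and self-normalisation under symmetry to \citet{efron}. \citet{gautier} combine the two with the semidefinite relaxations of \citet{lass} in instrumental variable models; theirs is the construction closest to ours. Products of coefficients with normal equations are used by \citet{yin}. Converting an identifiability proof into a guarantee for a relaxation is the sum-of-squares method \citep{barak}. What we add is that a relaxation of fixed degree four suffices for invariant prediction.

\subsection{Organization}

Section~\ref{sec:model} recalls the invariance assumption. Section~\ref{sec:est} gives the procedure and its coverage, Section~\ref{sec:ident} the identifiability criterion, and Section~\ref{sec:size} the size of the confidence sets. Limitations are discussed in Section~\ref{sec:disc}. The longer proofs are in the appendices.

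\section{Invariance and identifiable causal predictors}\label{sec:model}

We use Assumption~1 of \citet{pbm}, with the moment conditions dropped and the intercept absorbed into the noise.

\begin{assumption}[Invariant prediction]\label{as}
There is a vector $\gamma^*\in\R^p$, with support $S^*$, such that the residual $\varepsilon^e=Y^e-\sum_k\gamma^*_kX^e_k$ is independent of $X^e_{S^*}$ and has the same distribution for all $e\in\E$.
\end{assumption}

The vector $\gamma^*$ need not be unique. Let $H_{0,S}(\E)$ be the hypothesis that, for some $\gamma$ with $\supp(\gamma)\subseteq S$, the residual $v^tZ^e$ is independent of $X^e_S$ and has the same distribution for all $e$. The \emph{identifiable causal predictors} are
\[
S(\E)=\bigcap_{S:\,H_{0,S}(\E)\text{ is true}}S\;\subseteq\;S^*.
\]
If $j\notin S(\E)$, then Assumption~\ref{as} holds with some vector that vanishes at $j$. A method that reports a subset of $S^*$ with probability $1-\alpha$, for every admissible $S^*$, then reports $j$ with probability at most $\alpha$. Thus $S(\E)$ limits all valid methods.

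\section{Estimation of causal predictors in polynomial time}\label{sec:est}

\subsection{Testing a coefficient vector}

For $r\in\{1,2,4\}$ and distinct environments $e,e'$, define
\[
D_r^{ee'}(v)=\frac1m\sum_{l=1}^m\big\{(v^tZ^e_l)^r-(v^tZ^{e'}_l)^r\big\},\qquad
\hat\Sigma^e=\frac1{2m}\sum_{l=1}^m(Z^e_l-Z^e_{m+l})(Z^e_l-Z^e_{m+l})^t .
\]
Let $\hat\Sigma$ be the average of the $\hat\Sigma^e$ and $\hat\lambda$ its smallest eigenvalue. For $\alpha\in(0,1)$ put
\[
N=3\tbinom{|\E|}{2}+p|\E|,\quad
\zeta_l=2\max_e\big(1+\|Z^e_l\|^4+\|Z^e_{m+l}\|^4\big),\quad
\tau=\frac1m\Big\{2\log\frac{2N}{\alpha}\sum_{l=1}^m\zeta_l^2\Big\}^{1/2}.
\]
We call $\gamma$ \emph{accepted} if, for all $e\ne e'$, all $r\in\{1,2,4\}$ and all $k\in\supp(\gamma)$,
\begin{equation}\label{eq:acc}
|D_r^{ee'}(v)|\le\tau\|v\|^r\qquad\text{and}\qquad|(\hat\Sigma^ev)_k|\le\tau\|v\|.
\end{equation}
The set of accepted vectors is in general not convex. We enclose it in a set that can be computed.

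\subsection{A convex relaxation}

Suppose that $\hat\lambda>0$ and let $R=2\|\hat\Sigma\|/\hat\lambda$. Consider linear functionals $L$ on the polynomials in $\gamma$ of degree at most four, with $L(1)=1$ and $L(q^2)\ge0$ for all $q$ of degree at most two. Let $\LL(\rho)$ be the set of those that satisfy, for all $e\neq e'$, $k\ge1$ and $r\in\{1,2\}$,
\begin{equation}\label{eq:sdp}
L(\|v\|^4)\le R^4+\rho,\quad L\big((D_r^{ee'})^2\big)\le\rho^2,\quad|L(D_4^{ee'})|\le\rho,\quad\big|L\big(v_k(\hat\Sigma^ev)_k\big)\big|\le\rho .
\end{equation}

\begin{mdframed}[frametitle={Method: invariant prediction by semidefinite programming}]
\begin{enumerate}[1)]
\item If $\hat\lambda<2\sqrt p\,\tau$, return $\hat S=\emptyset$ and $\hat\Gamma=\R^p$. Otherwise set $\rho=\tau R^4$.
\item Either establish that $\LL(\rho)$ is empty and return $\hat S=\hat\Gamma=\emptyset$, or compute a non-empty closed box $\hat K=\prod_k\hat K_k$ with two properties. The interval $\hat K_k$ contains $L(\gamma_k)$ for every $L\in\LL(\rho)$, and each of its endpoints is within $\rho$ of $L(\gamma_k)$ for some $L\in\LL(2\rho)$.
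\item Set $\hat S=\{k:0\notin\hat K_k\}$ and $\hat S^+=\{k\ge1:\min_{\gamma\in\hat K}|(\hat\Sigma v)_k|\le\rho\}$.
\item Let $\hat\gamma$ be the least squares vector on $\hat S$, defined by $\supp(\hat\gamma)\subseteq\hat S$ and $(\hat\Sigma\hat v)_{\hat S}=0$. Return $\hat S$ and
\[
\hat\Gamma=\{\gamma\in\hat K:\|\gamma-\hat\gamma\|\le\hat h\},\qquad
\hat h=\frac{\sqrt p}{\hat\lambda}\Big(\rho+\max_{k\in\hat S^+}|(\hat\Sigma\hat v)_k|\Big).
\]
\end{enumerate}
\end{mdframed}
A maximum over the empty set is zero. The method is not told the types or targets of the interventions, nor whether any environment is observational.

\begin{theorem}\label{th:cover}
The sets $\hat S$ and $\hat\Gamma$ can be computed in time polynomial in the size of the input. For all $m$ and $p$, and for every $(\gamma^*,S^*)$ that satisfies Assumption~\ref{as},
\[
P\big[\hat S\subseteq S^*\ \text{ and }\ \gamma^*\in\hat\Gamma\big]\ \ge\ 1-\alpha .
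\]
\end{theorem}

\begin{proof}
The running time is treated in Section~\ref{sec:comp}. At $\gamma=\gamma^*$, each of the at most $N$ statistics in \eqref{eq:acc} is an average of independent variables $s_1,\ldots,s_m$ of the form
\[
(\varepsilon^e_l)^r-(\varepsilon^{e'}_l)^r\qquad\text{or}\qquad\tfrac12(Z^e_l-Z^e_{m+l})_k\,(\varepsilon^e_l-\varepsilon^e_{m+l}),\quad k\in S^*.
\]
By Assumption~\ref{as}, these are symmetric about zero. Hoeffding's inequality, applied conditionally on their absolute values, gives $P[|\sum_l s_l|>x(\sum_l s_l^2)^{1/2}]\le2\exp(-x^2/2)$. Moreover $|s_l|\le\zeta_l\|v^*\|^r$, with $r=1$ for the second form. Taking $x^2=2\log(2N/\alpha)$ shows that $\gamma^*$ is accepted with probability at least $1-\alpha$.

It remains to show that every accepted $\gamma$ satisfies $\hat S\subseteq\supp(\gamma)$ and $\gamma\in\hat\Gamma$. This is clear if the method stops in step~1. Otherwise
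\[
\hat\lambda\|v\|^2\le(\hat\Sigma v)_0+\sum_{k\in\supp(\gamma)}v_k(\hat\Sigma v)_k\le\|\hat\Sigma\|\|v\|+\sqrt p\,\tau\|v\|^2
\]
gives $\|v\|\le R$. Evaluation at $\gamma$ therefore belongs to $\LL(\rho)$. Hence $\gamma\in\hat K$ and $\hat S\subseteq\supp(\gamma)\subseteq\hat S^+$. The vector $v-\hat v$ is supported in $\supp(\gamma)$, where $|(\hat\Sigma v)_k|\le\rho$. Consequently
\[
\hat\lambda\|v-\hat v\|^2\le(v-\hat v)^t(\hat\Sigma v-\hat\Sigma\hat v)\le\hat\lambda\hat h\|v-\hat v\|,
\]
and $\gamma\in\hat\Gamma$.
\end{proof}

\subsection{Computational requirements}\label{sec:comp}

We take the data and $\alpha$ to be rational. The numbers $\tau$, $R$ and $\hat h$ may be rounded up, and $\hat\lambda$ down, within a factor of two without affecting any argument. Only step~2 needs discussion.

A functional $L$ is a vector of $\binom{p+4}4$ moments, and $L(q^2)\ge0$ says that a matrix of order $\binom{p+2}2$ is positive semidefinite. Since $v_0=1$, each monomial is, up to sign, a product of four coordinates of $v$, and
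\begin{equation}\label{eq:mom}
|L(v_iv_jv_kv_l)|\le\tfrac12L(v_i^2v_j^2+v_k^2v_l^2)\le L(\|v\|^4).
\end{equation}
So $\LL(2\rho)$ is an explicitly bounded convex set with a polynomial-time separation oracle. For such a set, the ellipsoid method either finds a point or certifies that the volume is below a prescribed $\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$ \citep[Chapter~3]{gls}.

Let $L\in\LL(\rho)$ and mix it with a small weight of the standard Gaussian expectation. The mixture has a positive definite moment matrix and satisfies the constraints of $\LL(2\rho)$ strictly. Hence $\LL(2\rho)$ contains a ball in the space $\{L(1)=1\}$ that lies within $\rho/2$ of $L$. The weight and the radius can be chosen independently of $L$ and with polynomial encoding length. Applied to $\LL(2\rho)\cap\{L(\gamma_k)\ge s-\rho/2\}$, the ellipsoid method thus either finds a point or proves that $L(\gamma_k)<s$ on $\LL(\rho)$. Bisection in $s$, for $\gamma_k$ and for $-\gamma_k$, implements step~2.

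\section{Identifiability in structural equation models}\label{sec:ident}

\subsection{Linear Gaussian SEMs}

Let $G$ be a directed acyclic graph on $V$. We write $\PA(k)$ and $\CH(k)$ for the parents and children of $k$, and $\DE(U)$ for a set $U$ together with all its descendants. Environment $1$ is observational:
\[
Z^1=BZ^1+\xi,\qquad\xi\sim\mathcal N(0,\Omega),\qquad\Omega=\mathrm{diag}(\sigma_0^2,\ldots,\sigma_p^2).
\]
We call $(B,\Omega)$ a \emph{parameter for $G$} if all $\sigma_k^2$ are positive and $B_{ca}\ne0$ exactly when $a\to c$ is an edge. Put $T=(\Id-B)^{-1}$, $\Sigma=T\Omega T^t$ and $\gamma^*_k=B_{0k}$, so that $S^*=\PA(0)$.

\subsection{Interventions}\label{sec:int}

Every other environment arises from an intervention on a non-empty set $J\subseteq\{1,\ldots,p\}$, of one of three types. The orders and strengths are needed only in Section~\ref{sec:size}.
\begin{enumerate}[(i)]
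\item \emph{Do-interventions.} Here $J=\{i\}$, and $X_i$ is set to a constant $a\ne0$. The order is $1$ and the strength is $|a|$.
\item \emph{Noise interventions.} The vector $\xi_J$ is replaced by a square-integrable vector $\xi'_J$ that is independent of the other noise variables. We require one of two conditions. Either $J=\{i\}$ and $a=E\xi_i'\ne0$; then the order is $1$ and the strength is $|a|$. Or $\Delta=E[\xi'_J(\xi'_J)^t]-\Omega_{JJ}$ is positive or negative definite; then the order is $2$ and the strength is $1/\|\Delta^{-1}\|$. If both conditions hold, either may be used.
\item \emph{Simultaneous noise interventions.} Each $\xi_i$, $i\in J$, is replaced by $A_i\xi_i$, where $A_i^2$ is not almost surely constant. In addition, $B$ may be replaced by a possibly random acyclic matrix $B^e$ that differs from $B$ only in the rows $J$. The $A_i$, $B^e$ and $\xi$ are mutually independent. The order is $4$ and the strength is $\min_i\var(A_i^2)$.
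\end{enumerate}
These include the interventions for which Theorem~2 of \citet{pbm} is proved. Assumption~\ref{as} holds with $\varepsilon^e=\xi_0$. The \emph{target set} $I$ is the union of the sets $J$ over all environments.

\subsection{A necessary and sufficient condition}

For $U,W\subseteq V$, let $F(U,W)$ be the set of edges $a\to c$ with $a\in W$ and $c\in U$. Let $C(U,W)$ be the connected component of node $0$ when only these edges are kept and directions are ignored.

\begin{defin}[Mask]
A \emph{mask} for $j\in\PA(0)$ is a pair $U,W\subseteq V$ with $U\cap I=\emptyset$ and $0\in W$ such that
\begin{itemize}
\item[(M1)] $1\{k\in U\}+1\{k\in W\}+|\PA(k)\cap W|\ne1$ for all $k\in V$;
\item[(M2)] $1\{k\in U\}+|\CH(k)\cap U|\ne1$ for all $k\in(W\cup\{j\})\setminus\{0\}$;
\item[(M3)] $U\subseteq C(U,W)$.
\end{itemize}
\end{defin}

The definition involves only $G$ and $I$. One should think of an invariant regression that omits $X_j$. The set $U$ lists the noise variables in its residual, and $W$ lists the variables correlated with that residual. Proofs for this section are in Appendix~\ref{app:ident}.

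\begin{theorem}\label{th:ident}
Fix a graph $G$, a target set $I$ and a parent $j\in\PA(0)$.
\begin{enumerate}[a)]
\item If $j$ has no mask, then $j\in S(\E)$ for every parameter for $G$ and every family of interventions of types (i)--(iii) with target set $I$.
\item If $j$ has a mask, there is a parameter for $G$ such that $j\notin S(\E)$ for every family of interventions of type (ii) with target set $I$.
\item Deciding whether $j$ has a mask is NP-complete, even if $j$ is the only neighbour of the response and belongs to $I$.
\end{enumerate}
\end{theorem}

Thus $S(\E)=\PA(0)$ holds for all parameters and all interventions with target set $I$ if and only if no parent has a mask. By c), no equivalent criterion can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$. The following sufficient condition can.

\begin{defin}[Depth]
Set $U_0=V\setminus I$ and $U_{t+1}=U_t\cap C(U_t,\DE(U_t))$. The \emph{depth} $d$ of $(G,I)$ is the least $t$ with $U_t=\{0\}$, and $d=\infty$ if there is none.
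\end{defin}

If $d<\infty$, no parent has a mask. Indeed, (M1) implies $W\subseteq\DE(U)$, so $U\ne\emptyset$, and (M3) gives $U\subseteq U_t$ by induction. Hence $U=\{0\}$, which violates (M2) at $j$.

\paragraph{Remark.}
\begin{enumerate}[i)]
\item Depth zero means $I=\{1,\ldots,p\}$. This is the setting of Theorem~2 of \citet{pbm}.
\item Suppose that $I$ contains the parents and children of the response. Suppose also that, for each parent, $I$ contains either all its other children or all its ancestors. Then $C(U_0,\DE(U_0))\subseteq\{0\}\cup\PA(0)$, so $d\le1$. In a graph of maximal degree $s$, at most $s^2$ targets therefore suffice, whatever $p$ is.
\item Intervening on all parents is not enough. Take $X_1=\xi_1$, $Y=X_1+\xi_0$ and $X_2=(X_1+Y)/2+\xi_2$, with $\sigma_0=2\sigma_2$ and a noise intervention on $X_1$. The residual $Y-X_2=\xi_0/2-\xi_2$ is invariant and independent of $X_2$. The mask is $U=\{0,2\}$, $W=\{0\}$.
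\item A parent need not be a target. Take the edges $1\to2\to0$ and $1\to0$, with $I=\{2\}$. In a mask for $1$, (M2) forces $U=\{0,1\}$. Then (M1) forces $1,2\in W$, and (M2) fails at $2$. So parent $1$ is identified at every parameter, while Theorem~3 of \citet{pbm} gives almost every parameter.
\end{enumerate}

\section{Size of the confidence sets}\label{sec:size}

We return to the method of Section~\ref{sec:est}, with data generated as in Section~\ref{sec:ident}. Let $2\le\kappa<\infty$ be a common upper bound for
\[
p,\quad|\E|,\quad\|B\|,\quad\|T\|,\quad\|\Omega\|,\quad\|\Omega^{-1}\|,\quad E\|B^e\|,\quad E\|Z^e\|^8
\]
and the reciprocals of the strengths of the interventions. No lower bound is placed on any edge coefficient or partial correlation. Proofs for this section are in Appendix~\ref{app:size}.

\begin{theorem}\label{th:size}
There is a universal constant $c_0$ with the following property. Let the depth $d$ be finite and let all interventions have order at most $r\in\{1,2,4\}$. Put $\nu=r$ if $d=0$ and $\nu=2r$ otherwise. For $\beta\in(0,1)$, set
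\[
\eta=\Big\{\frac{\log(2/\alpha)}{m\beta}\Big\}^{1/2},\qquad\delta=\kappa^{c_0(d+1)}\eta^{1/\nu}.
\]
\begin{enumerate}[a)]
\item If $\eta\le\kappa^{-c_0}$, then with probability at least $1-\alpha-\beta$,
\[
\gamma^*\in\hat\Gamma\subseteq\{\gamma:\|\gamma-\gamma^*\|\le\delta\}\qquad\text{and}\qquad\{k:|\gamma_k^*|>\delta\}\subseteq\hat S\subseteq S^*.
\]
\item For fixed distributions and $m\to\infty$, the diameter of $\hat\Gamma$ is $O_P(m^{-1/2})$.
\end{enumerate}
\end{theorem}

For bounded depth, $\hat S=S^*$ thus holds with probability $1-\alpha-\beta$ once $m$ exceeds a polynomial in $\kappa$, $\log(2/\alpha)/\beta$ and $1/\min_{k\in S^*}|\gamma_k^*|$. At each fixed distribution the rate is parametric. At depth zero, the uniform rates are $m^{-1/2}$, $m^{-1/4}$ and $m^{-1/8}$ for the three types of intervention. The slower ones are not caused by the relaxation.

\begin{prop}\label{pr:lower}
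Consider any method for which $P[\tilde S\subseteq S^*]\ge1-\alpha$ and $P[\gamma^*\in\tilde\Gamma]\ge1-\alpha$ whenever Assumption~\ref{as} holds with Gaussian $\varepsilon^e$. For every $m$ there are models as in Section~\ref{sec:ident}, with $\kappa$ bounded by a universal constant, such that the following hold.
\begin{enumerate}[a)]
\item For $d=0$ and each $r\in\{1,2,4\}$: we have $\|\gamma^*\|=(16m)^{-1/(2r)}$, yet each of the events $\tilde S=\emptyset$ and $0\in\tilde\Gamma$ has probability at least $3/4-\alpha$.
\item For $d=r=1$: with probability at least $3/4-\alpha$, the set $\tilde\Gamma$ contains a point at distance at least $m^{-1/4}/4$ from $\gamma^*$.
\end{enumerate}
\end{prop}

\section{Discussion and future work}\label{sec:disc}

The confidence guarantees of invariant prediction need neither a search over subsets nor a model for the errors. Identification at all parameter values does not need interventions on all predictors, and the target sets that suffice are those without masks. There is no conflict with the hardness result of \citet{gu25}: on difficult inputs our method remains valid but may be uninformative.

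Several questions remain. The power of the relaxation is established for finite depth, not for all designs without masks. If only do-interventions are used, we have shown the absence of masks to be sufficient but not necessary. For $d\ge1$ and $r\in\{2,4\}$ we do not claim that the exponents are optimal, and we have not optimised the dependence on $\kappa$. Finally, the common threshold $\tau$ keeps the proofs short but is conservative. A practical implementation would calibrate each statistic separately, and we have made no numerical comparison with ICP.

\appendix

\section{Proofs of Section~\ref{sec:ident}}\label{app:ident}

For a vector $v$, put $u=T^tv$ and $w=\Sigma v=T\Omega u$. The observational residual is $v^tZ^1=u^t\xi$, and $w_k$ is its covariance with the $k$th variable. In coordinates,
\begin{align}
w_k&=\sigma_k^2u_k+\sum_{a\in\PA(k)}B_{ka}w_a,\label{eq:w}\\
v_k&=u_k-\sum_{c\in\CH(k)}B_{ck}u_c.\label{eq:v}
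\end{align}
Define the flow along an edge $a\to c$ as $f_{ac}=w_aB_{ca}u_c$, and write $\inn(k)=\sum_af_{ak}$ and $\out(k)=\sum_cf_{kc}$. Multiplying \eqref{eq:v} by $w_k$ and using \eqref{eq:w} gives
\begin{equation}\label{eq:flow}
v_kw_k=\sigma_k^2u_k^2+\inn(k)-\out(k).
\end{equation}

\begin{lemma}\label{le:inv}
Let $\supp(\gamma)\subseteq S$. If $H_{0,S}(\E)$ holds with $\gamma$, then $w_S=0$ and $u_I=0$. The converse is true if all interventions are of type (ii).
\end{lemma}

\begin{proof}
Independence in environment $1$ gives $w_S=0$. Fix $e\ne1$ and write $\bar D_r=E(v^tZ^e)^r-E(v^tZ^1)^r$. Under an intervention of order $1$, the mean of $Z^e$ is $a$ times the $i$th column of $T$. This also holds for a do-intervention, because directed paths from $i$ use no edge into $i$. Hence
\begin{equation}\label{eq:12}
\bar D_1=au_i\quad\text{(order 1)},\qquad\qquad\bar D_2=u_J^t\Delta u_J\quad\text{(order 2)},
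\end{equation}
and in both cases invariance implies $u_J=0$.

For type (iii), let $u^e=\{(\Id-B^e)^{-1}\}^tv$ and set $A_k=1$ for $k\notin J$. Given the $A_k$ and $B^e$, the residual is centred Gaussian with variance
\begin{equation}\label{eq:Q}
Q=\sum_kA_k^2\sigma_k^2(u_k^e)^2 .
\end{equation}
Invariance gives $E\exp(-s^2Q/2)=\exp(-s^2v^t\Sigma v/2)$ for all $s$. By uniqueness of Laplace transforms, $Q$ is almost surely constant. For $i\in J$, the variable $A_i^2$ is non-constant and independent of everything else in \eqref{eq:Q}, so $u^e_i=0$ almost surely. From $v=(\Id-B^e)^tu^e$ we obtain
\begin{equation}\label{eq:ue}
u=u^e+T^t(B-B^e)^tu^e,
\end{equation}
where the last term involves only $u^e_J$. Thus $u_J=0$.

Conversely, let $w_S=0$ and $u_I=0$, and let all interventions be of type (ii). In every environment the residual is $\sum_{k\notin I}u_k\xi_k$. Split $X^e_S$ into the contribution of the noise variables outside $I$ and that of the noise variables in $I$. The first part is jointly Gaussian with the residual, and their covariance is $w_S=0$. The second part is independent of this pair. Hence $H_{0,S}(\E)$ holds.
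\end{proof}

\subsection{Proof of Theorem~\ref{th:ident} a)}

Suppose that $H_{0,S}(\E)$ holds with $\gamma$ and that $j\notin S$. We show that $U=\supp(u)$ and $W=\supp(w)$ form a mask. By Lemma~\ref{le:inv}, $U\cap I=\emptyset$ and $v_kw_k=0$ for all $k\ne0$. So $w_0=v^t\Sigma v>0$, that is, $0\in W$.

An equation cannot have exactly one non-zero term. Applied to \eqref{eq:w}, this is (M1). For $k\in(W\cup\{j\})\setminus\{0\}$ we have $v_k=0$, and \eqref{eq:v} gives (M2).

Finally, the flow vanishes outside $F(U,W)$, so none of it crosses the boundary of $C=C(U,W)$. Summing \eqref{eq:flow} over $k\notin C$ gives $\sum_{k\notin C}\sigma_k^2u_k^2=0$. This is (M3). \qed

\subsection{Proof of Theorem~\ref{th:ident} b)}

Let $(U,W)$ be a mask and $F=F(U,W)$. We first construct a flow and then a parameter that produces it. Let $\mathcal F$ be the linear space of all $f\in\R^F$ with $\out(k)=0$ for $k\in W\setminus(U\cup\{0\})$.

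By (M3), we can send one unit from each $k\in U\setminus\{0\}$ to $0$ along a path in $F$, counting it negatively on edges traversed backwards. Nodes outside $U$ have no incoming edge in $F$, so the sum of these path flows lies in $\mathcal F$. It shows that the relatively open set
\[
\mathcal O=\{f\in\mathcal F:\out(k)>\inn(k)\text{ for all }k\in U\setminus\{0\}\}
\]
is not empty.

The equations defining $\mathcal F$ involve disjoint sets of edges. By (M2), none involves exactly one edge. Hence no coordinate $f_{ac}$ vanishes identically on $\mathcal F$. Again by (M2), every $k\in(U\cap W)\setminus\{0\}$ has an outgoing edge in $F$. That edge is unconstrained, so $\out(k)$ does not vanish identically either. Finitely many hyperplanes cannot cover $\mathcal O$. We may therefore fix $f\in\mathcal O$ at which all these functionals are non-zero.

Let $u$ be the indicator vector of $U$, and define
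\[
(\sigma_k^2,\,w_k)=\begin{cases}
\big(\out(k)-\inn(k),\ \out(k)\big)&\text{if }k\in U\setminus\{0\},\\
\big(1+|\inn(0)|,\ 1+|\inn(0)|+\inn(0)\big)&\text{if }k=0\in U,\\
\big(1,\ 1\{k\in W\}\big)&\text{if }k\notin U.
\end{cases}
\]
The variances are positive and $\supp(w)=W$. We choose non-zero coefficients for the edges $a\to c$ in four disjoint groups, and then let $v=(\Id-B)^tu$.
\begin{itemize}
\item For $a\in W$ and $c\in U$, put $B_{ca}=f_{ac}/w_a$. Then \eqref{eq:w} holds for all $k\in U$. For $k\in W\setminus\{0\}$ we get $w_kv_k=w_ku_k-\out(k)=0$, so $v_k=0$.
\item For each $c\notin U$, choose the coefficients $B_{ca}$, $a\in\PA(c)\cap W$, so that \eqref{eq:w} holds at $c$. This is possible by (M1): there is at least one such parent if $w_c\ne0$, and there is not exactly one if $w_c=0$.
\item If $j\notin W$, choose the coefficients $B_{cj}$, $c\in\CH(j)\cap U$, with sum $u_j$. This is possible by (M2), and it gives $v_j=0$.
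\item Set the coefficients of all other edges to one.
\end{itemize}
Now \eqref{eq:w} holds at every node, so $w=T\Omega u=\Sigma v$. Let $S=V\setminus(W\cup\{j\})$. Then $v$ is supported in $S\cup\{0\}$, $w_S=0$ and $u_I=0$. Since $w\ne0$, we have $v_0w_0=v^t\Sigma v>0$. After dividing $u$, $v$ and $w$ by $v_0$, Lemma~\ref{le:inv} yields $H_{0,S}(\E)$. \qed

\subsection{Proof of Theorem~\ref{th:ident} c)}

A mask can be verified in polynomial time. For hardness, take a formula in conjunctive normal form with $M\ge1$ clauses. Introduce a node $c_l$ for each clause, nodes $x_s$ and $\bar x_s$ for the two literals of each variable, and further nodes $0,j,h,b_0,\ldots,b_M$. The edges are
\[
0\leftarrow j\to b_0\leftarrow c_1\to b_1\leftarrow\cdots\leftarrow c_M\to b_M\leftarrow h,\qquad h\to j,\qquad x_s\to\bar x_s\leftarrow h,
\]
together with an edge from each literal to each clause containing it. The graph is acyclic. Let $I=\{j,c_1,\ldots,c_M\}$.

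Given a satisfying assignment, take
\[
U=\{0,h,b_0,\ldots,b_M\}\cup\{x_s,\bar x_s:x_s\text{ true}\},\qquad
W=\{0,j,h,c_1,\ldots,c_M\}\cup\{\text{true literals}\}.
\]
The count in (M1) is zero at a false $x_s$ and at least two at all other nodes. The count in (M2) is zero at a true $\bar x_s$ and at least two at the other nodes of $W\setminus\{0\}$. The displayed chain and the edges $x_s\to\bar x_s\leftarrow h$ for true $x_s$ lie in $F(U,W)$, which gives (M3).

Conversely, let $(U,W)$ be a mask. If $j\notin W$, then (M3) and (M1) at $0$ give $U=\{0\}$, which violates (M2) at $j$. So $j\in W$. Now (M1) at $j$ gives $h\in W$, and (M1) at $h$ gives $h\in U$. The only path from $h$ to $0$ that avoids edges into $I$ is the displayed chain. By (M3), all $c_l$ therefore belong to $W$. By (M1), each clause has a literal in $W$.

These literals are consistent. If $x_s\in W$, then $x_s\in U$ by (M1), and $\bar x_s\in U$ by (M2). Since $\bar x_s$ has no child in $U$, (M2) then gives $\bar x_s\notin W$. Hence the formula is satisfiable. \qed

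\section{Proofs of Section~\ref{sec:size}}\label{app:size}

\subsection{Proof of Theorem~\ref{th:size} a)}

We write $x\lesssim y$ if $x\le\kappa^{c'}y$ for a universal constant $c'$. The coordinates of $u$, $v$ and $w$ are now polynomials of degree at most one in $\gamma$, and \eqref{eq:w}--\eqref{eq:ue} are identities between polynomials. For $L\in\LL(2\rho)$ and $q$ of degree at most two, put $|q|_L=L(q^2)^{1/2}$. This is a seminorm, and $|L(qq')|\le|q|_L|q'|_L$.

\paragraph{Step 1: population constraints.}
Each coefficient of a polynomial $D^{ee'}_r$, and each entry of a matrix $\hat\Sigma^e$, is an average of $m$ i.i.d.\ variables with second moment $\lesssim1$. The number of these quantities is $\lesssim1$, and $E\tau^2\lesssim\log(2/\alpha)/m$. By Markov's inequality, there is an event of probability at least $1-\beta$ on which $\tau\lesssim\eta$ and each of these quantities differs from its mean by $\lesssim\eta$. We work on this event.

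The matrix $\bar\Sigma=E\hat\Sigma$ dominates $\Sigma/|\E|$, whose smallest eigenvalue is $\gtrsim1$. For $c_0$ large enough, the method therefore passes step~1, with $R\lesssim1$ and $\rho\lesssim\eta$. Fix any $L\in\LL(2\rho)$. By \eqref{eq:mom}, all its moments are $\lesssim1$ in absolute value. So \eqref{eq:sdp} implies, for every $e\ne1$ and $k\ge1$,
\begin{equation}\label{eq:pop}
|\bar D_1|_L+|\bar D_2|_L+|L(\bar D_4)|+|L(v_kw_k)|\lesssim\eta .
\end{equation}

\paragraph{Step 2: the targets.}
For interventions of order $1$ and $2$, \eqref{eq:12} and \eqref{eq:pop} give $|u_i|_L\lesssim\eta$ and $|u_i|_L\lesssim\eta^{1/2}$, respectively, for $i\in J$.

For order $4$, regard $Q$ in \eqref{eq:Q} as a random quadratic polynomial. Expectations are over the $A_k$ and $B^e$, with $L$ held fixed. With $Q_1=v^t\Sigma v$ we have $\bar D_2=EQ-Q_1$ and $\bar D_4=3(EQ^2-Q_1^2)$. Hence
\[
E(Q-EQ)^2=\bar D_4/3-\bar D_2\,(EQ+Q_1).
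\]
Using $L(q)^2\le L(q^2)$ and \eqref{eq:pop}, we get $\var(L(Q))\le L(E(Q-EQ)^2)\lesssim\eta$. On the other hand,
\[
\var(L(Q))\ge E\,\var(L(Q)\mid B^e)=\sum_{i\in J}\sigma_i^4\,\var(A_i^2)\,E|u_i^e|_L^4 .
\]
By Markov's inequality, there is a realisation of $B^e$ for which both $\|B^e\|$ and $\sum_{i\in J}|u^e_i|_L^4$ are at most three times their means. Inserting it into \eqref{eq:ue} gives $|u_i|_L\lesssim\eta^{1/4}$ for $i\in J$.

Put $x_t=\max_{k\notin U_t}|u_k|_L$. Since $V\setminus U_0=I$, we have shown that $x_0\lesssim\eta^{1/r}$.

\paragraph{Step 3: the remaining nodes.}
Write $W_t=\DE(U_t)$ and $C_t=C(U_t,W_t)$. These sets decrease with $t$. Fix $t$, and let $H=W_t\setminus C_t$ and $y=\max_{k\in H}|u_k|_L$. Then $0\notin H$ and $U_t\setminus U_{t+1}\subseteq H$. Sum \eqref{eq:flow} over $H$ and apply $L$. By \eqref{eq:pop},
\[
y^2\lesssim\eta+\max|L(f_{ac})|,
\]
where the maximum is over edges $a\to c$ with exactly one end in $H$. There are two kinds of such edges.

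Suppose that $a\notin W_t$. Then $c\in H$, and $w_a=\sum_bT_{ab}\sigma_b^2u_b$ involves only nodes $b\notin U_t$. Hence $|L(f_{ac})|\lesssim x_ty$.

Suppose that $a\in W_t$. Then $c\in W_t$, so exactly one end of the edge is in $C_t$. We claim that $c\in I$. Otherwise $c\in U_0$. If $c\in U_s$ for some $s\le t$, then the edge lies in $F(U_s,W_s)$ and has an end in $C_t\subseteq C_s$. Both ends are then in $C_s$, and $c\in U_{s+1}$. By induction both ends are in $C_t$, a contradiction. So $c\in I$, and $|L(f_{ac})|\lesssim x_0$ because $|w_a|_L\lesssim1$.

Thus $y^2\lesssim\eta+x_0+x_ty$, and $x_{t+1}\le\max(x_t,y)\lesssim x_t+\eta^{1/(2r)}$. Together with Step~2, this gives $x_d\le\kappa^{c'(d+1)}\eta^{1/\nu}$ for a universal $c'$.

\paragraph{Step 4: the coefficients.}
The vector $v^*$ is column $0$ of $(\Id-B)^t$, and $U_d=\{0\}$. So $v=(\Id-B)^tu=u_0v^*+g$, where $|g_k|_L\lesssim x_d$ for all $k$. Coordinate $0$ reads $1=u_0+g_0$, whence $v-v^*=g-g_0v^*$. It follows that
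\[
|L(\gamma_k)-\gamma_k^*|\le|v_k-v_k^*|_L\lesssim x_d .
\]
The bound on $x_d$ holds for every $L\in\LL(2\rho)$, and $\rho\lesssim\eta$. For $c_0$ large enough, any box $\hat K$ produced in step~2 of the method therefore lies within distance $\delta$ of $\gamma^*$. Then $\hat S$ contains every $k$ with $|\gamma_k^*|>\delta$. Finally, $\gamma^*$ is accepted with probability at least $1-\alpha$. By the proof of Theorem~\ref{th:cover}, a box is then produced, $\gamma^*\in\hat\Gamma$ and $\hat S\subseteq S^*$. \qed

\subsection{Proof of Theorem~\ref{th:size} b)}

Apply Steps 1--4 with $\beta=m^{-1/2}$. With probability tending to one, either $\hat\Gamma$ is empty and has diameter zero, or $\hat K$ lies within distance $o(1)$ of $\gamma^*$. We also have $\rho=O_P(m^{-1/2})$ and $\hat\Sigma-\bar\Sigma=O_P(m^{-1/2})$. In the second case, outside an event of vanishing probability,
\[
\hat S=S^*\qquad\text{and}\qquad\hat S^+\subseteq\{k:(\bar\Sigma v^*)_k=0\}.
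\]
Since $\bar\Sigma$ is positive definite and $(\bar\Sigma v^*)_{S^*}=0$, we get $\hat v-v^*=O_P(m^{-1/2})$. Hence $(\hat\Sigma\hat v)_k=O_P(m^{-1/2})$ for $k\in\hat S^+$, and $\hat h=O_P(m^{-1/2})$. \qed

\subsection{Proof of Proposition~\ref{pr:lower}}

We use two environments and $\Omega=\Id$. In each case we compare the model $P$ with a law $P'$ that differs from it only in environment $2$. The law $P'$ satisfies Assumption~\ref{as} with another coefficient vector and Gaussian errors. If the Kullback--Leibler divergence of $P$ from $P'$ is at most $1/(16m)$ per observation, Pinsker's inequality bounds the total variation distance between the samples by $1/4$. The claims then follow from the validity of the method under $P'$.

a) Let $p=1$, $X=\xi_1$ and $Y=\theta X+\xi_0$, with $\theta=(16m)^{-1/(2r)}$. For $r=1$, environment $2$ sets $X=1$. For $r\in\{2,4\}$ it multiplies $\xi_1$ by $A\ge0$, where $A^2=2$ if $r=2$ and $A^2$ is uniform on $[0,2]$ if $r=4$. Under $P'$, the response has law $\mathcal N(0,1+\theta^2)$ in both environments, and the law of $X$ given $Y$ is as under $P$. So $P'$ satisfies Assumption~\ref{as} with coefficient zero. The divergence equals that between the two laws of $Y$.

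For $r=1$ it is $\frac12\log(1+\theta^2)\le\theta^2$. For $r\in\{2,4\}$, the variable $Y/\sqrt{1+\theta^2}$ is under $P$ a mixture of the laws $\mathcal N(0,1+s)$, with $s=\theta^2(A^2-1)/(1+\theta^2)$. Note that $|s|\le\min(\theta^2,1/2)$. Let $s'$ be an independent copy of $s$. The divergence is at most the $\chi^2$-divergence, and a Gaussian integral shows that the latter equals
\[
E(1-ss')^{-1/2}-1\ \le\ \tfrac12(Es)^2+(Es^2)^2\ \le\ \theta^{2r}.
\]
Here we used $(1-x)^{-1/2}\le1+x/2+x^2$ for $|x|\le1/4$, and $Es=0$ when $r=4$.

b) Let $Y=\xi_0$, $X_1=Y+\xi_1$ and $X_2=\theta X_1+\xi_2$, with $\theta=(16m)^{-1/4}$. Environment $2$ adds one to $\xi_1$. Then $\gamma^*=0$ and $d=r=1$. Put $b=\theta/(1+2\theta^2)\ge m^{-1/4}/4$. In both environments, $Y-bX_2$ is Gaussian, independent of $X_2$, and has variance $1-b\theta\ge1/2$. Its mean is $0$ in environment $1$ and $-b\theta$ in environment $2$. Obtain $P'$ by changing the latter mean to zero, keeping the law of $X_2$ and the law of $X_1$ given $(Y,X_2)$. Then $P'$ satisfies Assumption~\ref{as} with the vector $(0,b)$, and the divergence is at most $b^2\theta^2\le\theta^4$. \qed

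\end{document}
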